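# Regularity of stationary shapes of smooth shape functions via reparametrisation invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an analogue of Hilbert's nineteenth problem for shape functions that are $C^\infty$ on Micheletti's group of $C^1$ transformations. No state equation, integral representation or locality is assumed. Suppose that a piece of the boundary is stationary and that the shape Hessian satisfies a Gårding inequality in $H^s$ on it, where $0<s\le1$. If the piece is of class $C^r$ with $r>3-2s$, then it is of class $C^\infty$. It is analytic if $s=1$ and the shape function is analytic.

The threshold $3-2s$ cannot be lowered for $s<1/2$, nor for $1/2\le s<1$ in high dimensions. For $s=0$ there is no finite threshold.

The main tool is an estimate of Schauder type: the shape gradient is automatically a smooth map from $C^{1,\alpha}$ to $C^{-1,\alpha}$. It also gives local quadratic convergence in $C^{1,\alpha}$ of the undiscretised Newton method with approximately normal directions, near every smooth stationary domain whose boundary Hessian is an isomorphism from $H^1$ to $H^{-1}$.

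## Introduction

Many shape functions $J$ have the property that $X\mapsto J((\mathrm{Id}+X)(\Omega))$ is infinitely differentiable for small $C^1$ vector fields $X$. They are thus smooth on Micheletti's metric group $\mathcal F$; see [10, Chapter 3]. This is usually easy to check by a change of variables and the implicit function theorem [12, Chapter 5].

Sturm [24] used this group to set up Newton's method with approximate normal functions. His work leads to two questions. First, the shapes generated by $\mathcal F$ are only $C^1$, whereas the boundary form of the Hessian [20], [24, Theorem 2.10] requires $C^3$ boundaries. Are stationary shapes automatically smooth? Second, the convergence theorem [24, Theorem 4.2] is finite dimensional and rests on four hypotheses about the iterates. Does Newton's method converge quadratically in a space of shapes, under a hypothesis on the solution alone?

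The purpose of this paper is to answer both questions for arbitrary smooth shape functions, under conditions on the Hessian at the stationary shape. Our main result, Theorem 3.1, is local. A stationary piece of boundary of class $C^r$, $r>3-2s$, on which the Hessian satisfies a Gårding inequality in $H^s$, $0<s\le1$, is $C^\infty$. The rest of the set may be arbitrary, and no upper bound for the Hessian in $H^s$ is required. For problems regularised by the perimeter one typically has $s=1$, and the theorem starts from $C^{1,\alpha}$. For problems of Bernoulli type one has $s=1/2$, and it starts from $C^{2,\alpha}$.

Higher regularity of free boundaries is classically derived from the underlying equation. Kinderlehrer, Nirenberg and Spruck [14, 15] use hodograph transformations and elliptic systems; see also [16]. Nonlocal problems have required separate theories, for instance [2] for nonlocal minimal surfaces and [9, 3] for nonlocal Bernoulli problems. Nonlinear differential equations with subelliptic linearisation were treated by Xu [27]. For particular problems less initial regularity may suffice than we assume. We are not aware of an earlier theorem which needs no equation at all.

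In our argument the equation is replaced by the invariance of $J$ under reparametrisation of the boundary. Differentiated once, this invariance gives the structure of the second shape derivative [8, 24]. Ebin and Marsden [11] observed that it converts smoothness of a map into smoothness in space; see [5] for a general statement. We apply it at every length scale, which is possible because the Lipschitz constant of a vector field is scale invariant. The result is an estimate of Schauder type for all shape derivatives. Among other things it implies that the Hessian, as a form on $H^1$, is locally Lipschitz with respect to $C^{1,\alpha}$ perturbations. Continuity properties of this kind have been proved for particular functionals in [8, 22].

Quadratic convergence of shape Newton methods was studied in a Riemannian framework in [23] and observed with kernel based vector fields in [21]. Theorem 5.1 proves it in $C^{1,\alpha}$ for every smooth shape function whose boundary Hessian at the solution is invertible from $H^1$ to $H^{-1}$.

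**Structure of the paper**

In Section 1 we define smooth shape functions and derive the invariance identity.

In Section 2 we prove the localisation theorem for higher shape derivatives.

In Section 3 we prove smoothness and analyticity of stationary shapes and give applications.

In Section 4 we study the sharpness of the threshold.

Section 5 treats Newton's method. Two auxiliary proofs are given in the appendix.

## 1 Smooth shape functions and their invariance

This section reduces a shape function to a function of parametrisations.

### 1.1 Function spaces

Throughout, $d\ge2$, $n:=d-1$ and $0<\alpha<1$. For non-integer $r$ we write $C^r$ for the Hölder space. Given a bounded open set $\mathsf D\subset\mathbf R^d$, let $C^1_{\mathsf D}$ be the Banach space of all $X\in C^1(\mathbf R^d,\mathbf R^d)$ that vanish outside $\mathsf D$. For small $X\in C^1_{\mathsf D}$ we have $\mathrm{Id}+X\in\mathcal F$.

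The letter $M$ denotes a smooth compact Riemannian manifold of dimension $n$ without boundary. The space $C^{-1,\alpha}(M)$ consists of the distributions $F$ for which
$$\|F\|_{C^{-1,\alpha}}:=\sup\ \varepsilon^{-n-\alpha}|F(\psi)|$$
is finite. The supremum runs over $0<\varepsilon\le1$ and all smooth $\psi$ with $\|\psi\|_{C^1}\le1$ that are supported in a ball of radius $\varepsilon$. This is the Besov space $B^{\alpha-1}_{\infty,\infty}(M)$, and $1-\Delta:C^{1,\alpha}\to C^{-1,\alpha}$ is an isomorphism [25, 26]. Multiplication by $C^1$ functions is bounded on $C^{-1,\alpha}$.

A vector field $Y$ on $M$ acts componentwise on vector valued functions. The Lie derivative of a multilinear form $A$ is
$$(\mathcal L_YA)(\psi_1,\dots,\psi_a):=\sum_{p=1}^aA(\psi_1,\dots,Y\psi_p,\dots,\psi_a).$$

### 1.2 Smooth shape functions

**Definition 1.1.** Let $\Omega\subset\mathbf R^d$. A shape function $J$ is *smooth* (*analytic*) *at $\Omega$ in $\mathsf D$* if $X\mapsto J((\mathrm{Id}+X)(\Omega))$ is defined and Fréchet $C^\infty$ (real analytic) near $0$ in $C^1_{\mathsf D}$. Its first and second derivatives at $0$ are the shape derivative $DJ(\Omega)$ and the domain Hessian $H^{\mathrm{vol}}_{\Omega,J}$. We call $\Omega$ *stationary* if $DJ(\Omega)=0$ on $C^1_{\mathsf D}$.

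**Example 1.2.** The integrals $\int_\Omega f(x)\,dx$ and $\int_{\partial\Omega}f(x,\nu)\,ds$ with smooth $f$ are smooth at bounded $C^1$ domains. So are the usual energies and tracking functionals of well-posed second order elliptic problems with smooth data; cf. [12, Chapter 5]. The Riesz energy $\int_\Omega\int_\Omega|x-x'|^{-\beta}$, $0<\beta<d$, is analytic. Indeed, after pulling back, $X$ enters only through $\partial X$ and the bounded quotient $(X(x)-X(x'))/|x-x'|$.

### 1.3 The invariance identity

**Definition 1.3.** Let $\mathcal U\subset C^1(M,\mathbf R^q)$ and $M_0\subset M$ be open. A function $E\in C^\infty(\mathcal U)$ is *invariant over $M_0$* if
$$DE(\iota)(Y\iota)=0\tag{1.1}$$
whenever $Y$ is a smooth vector field with compact support in $M_0$ and $\iota\in\mathcal U$ is smooth near $\operatorname{supp}Y$.

**Lemma 1.4.** *Let $E$, $Y$ and $\iota$ be as in Definition 1.3, and let $V_1,\dots,V_m\in C^1(M,\mathbf R^q)$ be smooth near $\operatorname{supp}Y$. Then*
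$$\sum_{i=1}^mD^mE(\iota)(V_1,\dots,YV_i,\dots,V_m)=-D^{m+1}E(\iota)(V_1,\dots,V_m,Y\iota).\tag{1.2}$$

*Proof.* Insert $\iota+\sum t_iV_i$ into (1.1) and apply $\partial_{t_1}\cdots\partial_{t_m}$ at $t=0$. ∎

Shape functions produce invariant functions in two ways. In both, $\mathcal U$ is a small ball in $C^1(M,\mathbf R^d)$ around a map $\iota_*$.

**Local setting.** Let $\mathsf D=\mathsf B\times I$, where $\mathsf B\subset\mathbf R^n$ is the unit ball and $I$ is a bounded open interval. Assume
$$\Omega\cap\mathsf D=\{(y,x_d)\in\mathsf D:\ x_d<h(y)\},\qquad h\in C^1(\overline{\mathsf B}),\quad h(\overline{\mathsf B})\subset I.$$
Regard $\mathsf B$ as a subset of $M:=\mathbf R^n/(2\pi\mathbf Z)^n$, and let $M_0$ be any ball with closure in $\mathsf B$. Choose $\theta\in C_c^\infty(\mathsf B)$ equal to one on $M_0$, and $\vartheta\in C_c^\infty(I)$ equal to one on $h(\overline{\mathsf B})$. Let $\iota_*:M\to\mathbf R^d$ be as regular as $h$ and equal to $(y,h(y))$ on $\operatorname{supp}\theta$. Put
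$$E(\iota):=J((\mathrm{Id}+X)(\Omega)),\qquad X(y,x_d):=\vartheta(x_d)\,\theta(y)\,(\iota-\iota_*)(y).$$

**Global setting.** Let $\Omega$ be a $C^1$ domain with $\overline\Omega\subset\mathsf D$. Let $\iota_*:M\to\partial\Omega$ be a diffeomorphism as regular as $\partial\Omega$, and let $M_0:=M$. With a bounded linear extension operator $\mathrm{ext}:C^1(\partial\Omega,\mathbf R^d)\to C^1_{\mathsf D}$ put
$$E(\iota):=J(F_\iota(\Omega)),\qquad F_\iota:=\mathrm{Id}+\mathrm{ext}\big((\iota-\iota_*)\circ\iota_*^{-1}\big).$$

**Lemma 1.5.** *Let $J$ be smooth at $\Omega$ in $\mathsf D$. In both settings $E$ is invariant over $M_0$. If $\Omega$ is stationary, then $DE(\iota_*\circ\Phi)=0$ for every $C^1$ diffeomorphism $\Phi$ of $M$ that is compactly supported in $M_0$ and satisfies $\iota_*\circ\Phi\in\mathcal U$.*

*Proof.* The perturbed set is determined by the image of $\iota_*+\theta(\iota-\iota_*)$ in the local setting, and by the image of $\iota$ in the global one. Hence $E(\iota\circ\Phi)=E(\iota)$ whenever both maps lie in $\mathcal U$. Differentiating in $\iota$ gives the second claim.

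Now let $\Phi_t$ be the flow of $Y$. If $\iota$ is smooth near $\operatorname{supp}Y$, then $t\mapsto\iota\circ\Phi_t$ is differentiable in $C^1$, with derivative $Y\iota$ at $t=0$. This gives (1.1). ∎

## 2 Structure of higher derivatives at $C^{1,\alpha}$ shapes

In this section $E\in C^\infty(\mathcal U)$ is any function that is invariant over $M_0$. We estimate the effect of perturbations supported in a small ball.

### 2.1 Almost translation invariant forms

For a multi-index $\beta$ we write $\mathcal L^\beta$ for the corresponding product of the operators $\mathcal L_{\partial_i}$ on $\mathbf R^n$.

**Lemma 2.1.** *Let $A$ be an $a$-linear form on $C_c^\infty(B_R,\mathbf R^q)$, $a\ge1$, such that*
$$R^{|\beta|}\,|\mathcal L^\beta A(\psi_1,\dots,\psi_a)|\le C_0\prod_p\|\partial\psi_p\|_\infty\qquad\text{for }|\beta|\le n+2.$$
*If all $\psi_p$ are supported in $B_\varepsilon$, $\varepsilon\le R$, then*
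$$|A(\psi_1,\dots,\psi_a)|\le C(n,q)\,C_0\,(\varepsilon/R)^m\prod_p\|\partial\psi_p\|_\infty$$
*with $m=n$. For $a=1$ this also holds with $m=n+1$.*

*Proof.* By scaling we may assume that $R$, $C_0$ and all $\|\partial\psi_p\|_\infty$ equal one. We may also assume $\varepsilon\le1/2$. Let $Q\subset B_{1/2}$ be a fixed closed cube centred at $0$. For $t\in Q$ set $\psi_p^t:=\psi_p(\cdot+t)$ and $f(t):=A(\psi_1^t,\dots,\psi_a^t)$. Then
$$\partial^\beta f(t)=\mathcal L^\beta A(\psi_1^t,\dots,\psi_a^t).$$

Let $t_1,t_2,\dots$ be the points of $Q$ in a translate of the lattice $2\varepsilon\mathbf Z^n$. Take independent random signs $\epsilon_{p,k}$ for $2\le p\le a$, and define
$$\epsilon_{1,k}:=\operatorname{sign}\big(\partial^\beta f(t_k)\big)\prod_{p\ge2}\epsilon_{p,k},\qquad \Psi_p:=\sum_k\epsilon_{p,k}\,\psi_p^{t_k}.$$
The summands have disjoint supports, so $\|\partial\Psi_p\|_\infty\le1$. Expand $\mathcal L^\beta A(\Psi_1,\dots,\Psi_a)$ and take the expectation. Only the terms with the same $k$ in all arguments survive. Therefore $\sum_k|\partial^\beta f(t_k)|\le1$.

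Integration over the translates of the lattice gives $\|\partial^\beta f\|_{L^1(Q)}\le(2\varepsilon)^n$. The embedding $W^{n,1}(Q)\subset C(Q)$ now yields $|f(0)|\le C\varepsilon^n$.

If $a=1$, take $\zeta\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$. The derivatives of the distribution $\zeta A$ up to order $n+2$ are bounded on $C^1$. Its Fourier transform is therefore bounded by $C(1+|\xi|)^{-n-1}$. So $\zeta A$ is a bounded function, and $|A(\psi_1)|\le C\|\psi_1\|_{L^1}\le C\varepsilon^{n+1}$. ∎

### 2.2 Localisation theorem

We call a set $\mathcal K$ *admissible* if it is bounded in $C^{1,\alpha}(M,\mathbf R^q)$ and its closure in $C^1$ lies in $\mathcal U$. This closure is compact. Hence it has positive distance from the complement of $\mathcal U$, and every derivative of $E$ is bounded on it.

**Theorem 2.2.** *Let $\mathcal K$ be admissible, let $S\subset M_0$ be compact, and let $a\ge1$, $b\ge0$. There is a constant $C$ such that*
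$$|D^{a+b}E(\iota)(\psi_1,\dots,\psi_a,V_1,\dots,V_b)|\le C\varepsilon^{\gamma}\prod_p\|\psi_p\|_{C^1}\prod_i\|V_i\|_{C^{1,\alpha}}\tag{2.1}$$
*holds with $\gamma=n$ for all $\iota\in\mathcal K$, $x\in S$, $\varepsilon>0$, all $\psi_p\in C_c^1(B_\varepsilon(x),\mathbf R^q)$ and all $V_i\in C^{1,\alpha}(M,\mathbf R^q)$. For $a=1$ it also holds with $\gamma=n+\alpha$.*

*Proof.* Let $\mathrm H(\gamma)$ be the statement that (2.1) holds with exponent $\gamma$ for all admissible sets and all $a\ge1$, $b\ge0$. The statement $\mathrm H(0)$ is true. We assume $\mathrm H(\gamma)$ and improve the exponent.

We normalise the norms on the right of (2.1) to one. By density the $\psi_p$ may be taken smooth. We work in normal coordinates $y$ centred at $x$; all constants are uniform in $x\in S$.

*Step 1: flattening.* Fix $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$. For $f\in C^{1,\alpha}$ and small $R$ put
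$$\Pi_Rf:=f-\chi(y/R)\big(f-f(0)-\partial f(0)y\big).$$
This map is affine on $B_R$ and equals $f$ outside $B_{2R}$. Moreover
$$\|f-\Pi_Rf\|_{C^1}\le CR^\alpha\|f\|_{C^{1,\alpha}},\qquad\|\Pi_Rf\|_{C^{1,\alpha}}\le C\|f\|_{C^{1,\alpha}}.\tag{2.2}$$
For each $\iota\in\mathcal K$ and $x\in S$ form all convex combinations of $\iota$ and the maps $\Pi_R\iota$, $R\le R_0$. By (2.2), these make up an admissible set $\mathcal K'$ if $R_0$ is small. We also require that $B_{4R_0}(x)$ be a coordinate ball in $M_0$.

*Step 2: one scale.* Let $2\varepsilon\le R\le R_0$. Suppose that $\iota'\in\mathcal K'$ and $V'=(V_1',\dots,V_{b'}')$ are affine on $B_R$, with $V'$ bounded in $C^{1,\alpha}$. Let $U\in C_c^1(B_{4R},\mathbf R^q)$ vanish on $B_R$. We claim that
$$|D^{a+b'+1}E(\iota')(\psi,U,V')|\le C(\varepsilon/R)^mR^\gamma\|U\|_{C^1},\tag{2.3}$$
where $\psi=(\psi_1,\dots,\psi_a)$ and $m$ is as in Lemma 2.1.

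Regard $A(\psi):=D^{a+b'+1}E(\iota')(\psi,U,V')$ as a form on $C_c^\infty(B_{R/2},\mathbf R^q)$. The fields $Y_i:=R\chi(2y/R)\partial_i$ are supported in $B_R$, equal $R\partial_i$ on $B_{R/2}$, and annihilate $U$. Repeated use of (1.2) expresses $R^{|\beta|}\mathcal L^\beta A(\psi)$ as a finite sum of derivatives of $E$ at $\iota'$. Their arguments are $\psi$, $U$, some of the $V_i'$, and functions $Y_{i_1}\cdots Y_{i_k}f$ with $k\ge1$ and $f\in\{\iota',V_1',\dots,V_{b'}'\}$.

Since $f$ is affine on $B_R$, each of the latter functions has the form $R\,\partial f(0)\,\zeta(y/R)$ with a fixed $\zeta\in C_c^\infty(B_1,\mathbf R^n)$. It is therefore supported in $B_R$ and bounded in $C^1$ independently of $R$. We apply $\mathrm H(\gamma)$ on $\mathcal K'$ with radius $4R$, counting $\psi$, $U$ and these functions as the localised arguments. This verifies the hypothesis of Lemma 2.1 on $B_{R/2}$ with $C_0=CR^\gamma\|U\|_{C^1}$, and (2.3) follows. The same argument works if $U$ is omitted on both sides.

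*Step 3: summation over scales.* We may assume $2\varepsilon\le R_0$. Put $R_l:=2^{-l}R_0$ and choose $L$ with $2\varepsilon\le R_L<4\varepsilon$. Write
$$z:=(\iota,V_1,\dots,V_b),\qquad G(z):=D^{a+b}E(\iota)(\psi,V_1,\dots,V_b).$$
Let $z_l:=\Pi_{R_l}z$ for $l\le L$, and $z_{L+1}:=z$. Then
$$G(z)=G(z_0)+\sum_{l=0}^L\int_0^1DG\big(z_l+t(z_{l+1}-z_l)\big)(z_{l+1}-z_l)\,dt.$$
Step 2 without $U$ gives $|G(z_0)|\le C\varepsilon^m$.

Each integrand is a sum of $b+1$ terms as on the left of (2.3). In each of them $U$ is a component of $z_{l+1}-z_l$, so it is supported in $B_{2R_l}$ and $\|U\|_{C^1}\le CR_l^\alpha$. For $l<L$, Step 2 applies with $R=R_{l+1}$. For $l=L$, $\mathrm H(\gamma)$ gives the bound $C\varepsilon^{\gamma+\alpha}$ directly. Altogether,
$$|G(z)|\le C\sum_{l=0}^L(\varepsilon/R_l)^mR_l^{\gamma+\alpha}\le C\varepsilon^{\min\{m,\gamma+\alpha\}}\qquad\text{if }\gamma+\alpha\ne m.$$

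Take $m=n$. The case of equality can be avoided by lowering $\gamma$ slightly, so finitely many repetitions give $\mathrm H(n)$. A last application with $a=1$, $m=n+1$ and $\gamma=n$ gives the exponent $n+\alpha$. ∎

### 2.3 Shape gradient and shape Hessian

**Corollary 2.3.**

(i) *For $\chi\in C_c^\infty(M_0)$, the map $\iota\mapsto DE(\iota)(\chi\,\cdot)$ is $C^\infty$ from $\mathcal U\cap C^{1,\alpha}$ to $C^{-1,\alpha}$. All its derivatives are bounded on admissible sets.*

(ii) *Let $\mathcal K$ be admissible, $S\subset M_0$ compact and $b\ge0$. For $\iota\in\mathcal K$ and $W_1,W_2\in C^1$ supported in $S$,*
$$|D^{2+b}E(\iota)(W_1,W_2,V_1,\dots,V_b)|\le C\|W_1\|_{H^1}\|W_2\|_{H^1}\prod_i\|V_i\|_{C^{1,\alpha}}.\tag{2.4}$$

*Proof.* (i) By Theorem 2.2 with $a=1$,
$$\|D^{1+b}E(\iota)(\chi\,\cdot,V_1,\dots,V_b)\|_{C^{-1,\alpha}}\le C\prod_i\|V_i\|_{C^{1,\alpha}}$$
for every $b$, uniformly on admissible sets. Small balls of $C^{1,\alpha}$ are admissible, so the claim follows from Taylor's formula with integral remainder.

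(ii) We use an argument of Lax [18]. Choose $\chi=1$ on $S$ and set
$$\mathcal TW:=(1-\Delta)^{-1}D^{2+b}E(\iota)(\chi\,\cdot,\chi W,V_1,\dots,V_b).$$
By (i), the norm $\mathfrak t$ of $\mathcal T$ on $C^{1,\alpha}$ is at most $C\prod\|V_i\|_{C^{1,\alpha}}$. The operator $\mathcal T$ is symmetric for the inner product of $H^1$.

Let $W\in C^{1,\alpha}$ with $\|W\|_{H^1}=1$. The Cauchy–Schwarz inequality gives $\|\mathcal T^kW\|_{H^1}^2\le\|\mathcal T^{2k}W\|_{H^1}$. Hence
$$\|\mathcal TW\|_{H^1}^{2^k}\le\|\mathcal T^{2^k}W\|_{H^1}\le C\,\mathfrak t^{2^k}\|W\|_{C^{1,\alpha}}.$$
Letting $k\to\infty$ we find $\|\mathcal TW\|_{H^1}\le\mathfrak t$. This proves (2.4) for smooth $W_1,W_2$, and density does the rest. ∎

The next lemma is needed only for analyticity and for Newton's method. It rests on a variant of the commutator criterion of Beals [4] and is proved in the appendix.

**Lemma 2.4.** *Let $\iota\in\mathcal U$ be smooth on $M_0$, let $Z\in C_c^\infty(M_0,\mathbf R^q)$, and define $P$ by $\langle Pv,w\rangle:=D^2E(\iota)(vZ,wZ)$. Let $P'$ be a differential operator of order at most two with smooth coefficients. If $P+P'$ is an isomorphism $H^1(M)\to H^{-1}(M)$, then it is an isomorphism $C^{1,\alpha}(M)\to C^{-1,\alpha}(M)$.*

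## 3 Regularity of stationary shapes

We now work in the local setting. For $v\in C_c^1(\mathsf B)$ put $X_v:=\vartheta(x_d)v(y)e_d$. The Hessian satisfies a *Gårding inequality in $H^s$* if there are constants $c_1,c_2>0$ with
$$H^{\mathrm{vol}}_{\Omega,J}(X_v)(X_v)\ge c_1\|v\|_{H^s}^2-c_2\|v\|_{L^2}^2\qquad\text{for all }v\in C_c^1(\mathsf B).\tag{3.1}$$
For $v$ supported in $M_0$, the left side equals $D^2E(\iota_*)(ve_d,ve_d)$.

**Theorem 3.1.** *In the local setting, let $J$ be smooth at $\Omega$ in $\mathsf D$ and let $\Omega$ be stationary. Assume that (3.1) holds for some $s\in(0,1]$ and that $h\in C^r(\overline{\mathsf B})$ with $r>3-2s$. Then:*

(i) *$h\in C^\infty(\mathsf B)$.*

(ii) *If $s=1$ and $J$ is analytic at $\Omega$ in $\mathsf D$, then $h$ is real analytic in $\mathsf B$.*

### 3.1 Smoothness

We linearise the stationarity condition at a mollified shape and test it with differences of high order. Their step is much smaller than the mollification length. As in the linear theory of Kohn and Nirenberg [17], the symmetry of the Hessian leaves only a double commutator.

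*Proof of Theorem 3.1 (i).* Lowering $r$, we assume that $r<3$ is not an integer. Choose $\alpha$ so small that $\rho:=r-1-\alpha>2-2s$. Then $0<\rho<2$, and $\delta:=s-1+\rho/2$ is positive. Since $h\in H^1$ and $M_0$ is arbitrary, it suffices to prove for every $\sigma\ge1$ that
$$h\in H^\sigma_{\mathrm{loc}}(M_0)\quad\Longrightarrow\quad h\in H^{\sigma+\delta/2}_{\mathrm{loc}}(M_0).\tag{3.2}$$

Put $\kappa:=\sigma-1+\rho/2$, so that $0<\kappa<\sigma$ and $s+\kappa=\sigma+\delta$. Choose $\eta\in(0,1)$ with $\eta\kappa<\delta/2$, and an integer $K\ge\kappa/(2\eta)$. For small $t>0$ let $\lambda:=t^{\eta-1}$. Then
$$t\lambda\le1,\qquad(t\lambda)^{2K}\le\lambda^{-\kappa}.\tag{3.3}$$
All constants below are independent of $t$.

*Step 1: mollification.* Let $\zeta,\chi\in C_c^\infty(M_0)$ with $\chi=1$ near $\operatorname{supp}\zeta$. Fix $i\in\{1,\dots,n\}$ and put $Y:=\zeta\partial_i$. Let $\varphi\in C_c^\infty(\mathbf R^n)$ have integral one and vanishing moments of orders $1$ to $\lceil\sigma\rceil+3$. With $\varphi_\lambda:=\lambda^n\varphi(\lambda\,\cdot)$ define
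$$u:=\chi\,(h-\varphi_\lambda*h),\qquad\bar h:=h-u,\qquad\bar\iota:=\iota_*-ue_d.$$
Near $\operatorname{supp}Y$ we have $\bar\iota=(y,\varphi_\lambda*h)$, which is smooth.

The standard estimates for mollifiers give $\|u\|_{H^1}+\lambda\|u\|_{L^2}\le C\lambda^{1-\sigma}$. Together with their Hölder counterparts they yield
$$\|u\|_{C^{1,\alpha}}\le C\lambda^{-\rho},\qquad\|u\|_{L^2}^2+\lambda^{-\rho}\|u\|_{H^1}^2\le C\lambda^{-2\kappa},\tag{3.4}$$
$$\|Y^k\bar\iota\|_{C^1}\le C_k\lambda^k,\qquad\|Y^2\bar\iota\|_{C^{1,\alpha}}+\|Y\bar\iota\|_{C^{1,\alpha}}^2\le C\lambda^{2-\rho}.\tag{3.5}$$
The last term is estimated by interpolation between $C^{1,\alpha}$ and $C^{3,\alpha}$. For small $t$, the segment from $\bar\iota$ to $\iota_*$ lies in a fixed admissible set. For $v,w$ supported in $\operatorname{supp}\chi$ we write
$$\ell(v):=DE(\bar\iota)(ve_d),\qquad B(v,w):=D^2E(\bar\iota)(ve_d,we_d).$$

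Let $\Phi_t$ be the flow of $Y$, and set
$$\tau f:=f\circ\Phi_t,\qquad T:=(\tau+\tau^{-1}-2)^K=(\tau-1)^{2K}\tau^{-K}.$$
These operators are bounded on $L^2$, $H^1$ and $C^1$, uniformly in $t$. Every function $Tf$ is supported in $\operatorname{supp}Y$.

*Step 2: the residual.* By (1.2), $\mathcal L_Y^k\ell(v)$ is a finite sum of terms
$$\pm D^{p+1}E(\bar\iota)(ve_d,Y^{k_1}\bar\iota,\dots,Y^{k_p}\bar\iota),\qquad k_1+\dots+k_p=k.$$
By (3.5) it is bounded by $C_k\lambda^k\|v\|_{C^1}$. For smooth $v$, the $k$-th derivative of $t'\mapsto\ell(v\circ\Phi_{t'})$ is $\mathcal L_Y^k\ell(v\circ\Phi_{t'})$. Hence $|\ell((\tau-1)^kv)|\le C_k(t\lambda)^k\|v\|_{C^1}$, and this extends to $v\in C^1$ by density. Taking $k=4K$ and using (3.3), we obtain
$$|\ell(T^2u)|\le C\lambda^{-2\kappa}.\tag{3.6}$$

*Step 3: the double commutator.* By (1.2),
$$\mathcal L_Y^2B(v,w)=D^4E(\bar\iota)(ve_d,we_d,Y\bar\iota,Y\bar\iota)+D^3E(\bar\iota)(ve_d,we_d,Y^2\bar\iota).$$
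Arguing as in Step 2, we deduce from (2.4) and (3.5) that
$$|B(\tau^2v,\tau^2w)-2B(\tau v,\tau w)+B(v,w)|\le Ct^2\lambda^{2-\rho}\|v\|_{H^1}\|w\|_{H^1}.\tag{3.7}$$

Let an index $1$ or $2$ indicate that an operator acts on the first or second argument of $B$. The operators $\tau_1$ and $\tau_2$ commute, and
$$(\tau_1+\tau_1^{-1})-(\tau_2+\tau_2^{-1})=(\tau_1\tau_2-1)(\tau_2^{-1}-\tau_1^{-1}).$$
So the Laurent polynomial $(T_1-T_2)^2$ is divisible by $(\tau_1\tau_2-1)^2$. Consequently
$$B(T^2u,u)-2B(Tu,Tu)+B(u,T^2u)$$
is a fixed linear combination of the second differences in (3.7), with $v=\tau^ku$, $w=\tau^lu$ and $|k|,|l|\le2K$. As $B$ is symmetric and $t\lambda\le1$, we conclude that
$$|B(u,T^2u)-B(Tu,Tu)|\le C\lambda^{-\rho}\|u\|_{H^1}^2\le C\lambda^{-2\kappa}.\tag{3.8}$$

*Step 4: stationarity.* Taylor's formula, (2.4) with $b=1$, and (3.4) give
$$0=DE(\iota_*)(T^2u\,e_d)=\ell(T^2u)+B(u,T^2u)+O(\lambda^{-2\kappa}),$$
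$$D^2E(\iota_*)(Tu\,e_d,Tu\,e_d)=B(Tu,Tu)+O(\lambda^{-2\kappa}).$$
By (3.6) and (3.8), the left side of the second line is $O(\lambda^{-2\kappa})$. Now (3.1) and (3.4) yield $\|Tu\|_{H^s}\le C\lambda^{-\kappa}$. Moreover $\|T\bar h\|_{C^1}\le Ct^{2K}\|Y^{2K}\bar\iota\|_{C^1}\le C\lambda^{-\kappa}$. Thus $\|Th\|_{H^s}\le C\lambda^{-\kappa}$.

Since $\|(\tau-1)f\|_{L^2}\le Ct^s\|f\|_{H^s}$, we arrive at
$$\|(\tau-1)^{2K+1}h\|_{L^2}\le Ct^s\lambda^{-\kappa}=Ct^{\sigma+\delta-\eta\kappa}.$$
On compact subsets of the interior of $\{\zeta=1\}$, the left side is an ordinary difference in the direction $e_i$.

We use the following classical criterion [19]. If the differences of some order $k>\gamma$ in all coordinate directions are $O(t^\gamma)$ in $L^2_{\mathrm{loc}}$, then the function lies in $H^{\gamma'}_{\mathrm{loc}}$ for all $\gamma'<\gamma$. Here $i$ and $\zeta$ are arbitrary, and
$$2K+1>\sigma+\delta-\eta\kappa>\sigma+\delta/2.$$
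This proves (3.2). ∎

### 3.2 Analyticity

We use the parameter trick; cf. [1, 16].

*Proof of Theorem 3.1 (ii).* By (i), $\iota_*$ is smooth on $M_0$. The function $E$ extends holomorphically to a ball around $\iota_*$ in $C^1(M,\mathbf C^d)$. Equation (1.1) persists there, by the identity theorem on the lines $\iota_*+V_1+zV_2$ with real $V_1,V_2$ smooth near $\operatorname{supp}Y$. So Corollary 2.3 (i) applies to $\operatorname{Re}E$ and $\operatorname{Im}E$, with $q=2d$. The map $\iota\mapsto DE(\iota)(\chi\,\cdot)$ from $C^{1,\alpha}$ to $C^{-1,\alpha}$ is thus differentiable with complex linear derivative, and hence analytic.

Fix $y_0\in M_0$. Choose $\chi\in C_c^\infty(M_0)$ equal to one near $y_0$. If its support is small, then (3.1) and Poincaré's inequality give
$$D^2E(\iota_*)(\chi ve_d,\chi ve_d)\ge\tfrac{c_1}2\|\chi v\|_{H^1}^2.$$
Choose a smooth $\zeta$ with $\zeta(y_0)=1$ and $\chi=1$ on $\operatorname{supp}\zeta$. For small $(t,u)\in\mathbf R^n\times C^{1,\alpha}(M)$ define $\mathcal G(t,u)\in C^{-1,\alpha}$ by
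$$\mathcal G(t,u)(v):=DE\big(\iota_*+(t\zeta,\chi u)\big)(\chi ve_d)+\big((1-\chi)u,(1-\chi)v\big)_{H^1}.$$
The map $\mathcal G$ is analytic, and $\partial_u\mathcal G(0,0)$ is bounded and coercive on $H^1(M)$. By Lemma 2.4 and the implicit function theorem, the zeros of $\mathcal G$ near the origin form the graph of an analytic function of $t$.

Let $\Psi_t(y):=y+t\zeta(y)$ and $u_t:=h\circ\Psi_t-h$. Then $\chi u_t=u_t$ and $\iota_*+(t\zeta,u_t)=\iota_*\circ\Psi_t$. Lemma 1.5 gives $\mathcal G(t,u_t)=0$. Also $u_t\to0$ in $C^{1,\alpha}$ as $t\to0$. Hence $t\mapsto u_t(y_0)=h(y_0+t)-h(y_0)$ is analytic near $0$. ∎

### 3.3 Applications

For problems regularised by the perimeter, it is enough to inspect the Hessian at smooth domains.

**Corollary 3.2.** *Let $\Omega$ be a $C^{1,\alpha}$ domain with $\overline\Omega\subset\mathsf D$, and let $J_0$ be smooth (analytic) at $\Omega$ in $\mathsf D$. Assume that at every $C^\infty$ domain $\Omega'$ which is $C^1$-close to $\Omega$, the domain Hessian of $J_0$ is a compact form on $H^1(\partial\Omega',\mathbf R^d)$. If $\Omega$ is stationary for $\mathrm{Per}+J_0$, then $\partial\Omega$ is $C^\infty$ (analytic).*

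*Proof.* Let $E_0$ correspond to $J_0$ in the global setting. Approximate $\iota_*$ in $C^{1,\alpha/2}$ by smooth maps $\iota_k$. By (2.4) with exponent $\alpha/2$, the forms $D^2E_0(\iota_k)$ converge to $D^2E_0(\iota_*)$ in norm on $H^1$. The limit is therefore compact. In a graph representation, the Hessian of $J_0$ is thus bounded by $\epsilon\|v\|_{H^1}^2+C_\epsilon\|v\|_{L^2}^2$ for every $\epsilon>0$.

The Hessian of the perimeter is at least $\int(1+|\nabla h|^2)^{-3/2}|\nabla v|^2$. So (3.1) holds with $s=1$, and Theorem 3.1 applies. ∎

By the structure theorem [20, 24], the compactness assumption holds if the shape gradient is a bounded function and the boundary Hessian is bounded on $H^\sigma$ for some $\sigma<1$. Smooth constraints are covered by passing to the Lagrangian.

**Example 3.3.** For $0<\beta<d-1$, the boundary Hessian of the Riesz energy at a smooth domain is bounded on $L^2$. Hence every bounded $C^{1,\alpha}$ domain that is stationary for
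$$\mathrm{Per}(\Omega)+c_3\int_\Omega\int_\Omega|x-x'|^{-\beta}+c_4|\Omega|,\qquad c_3,c_4\in\mathbf R,$$
has an analytic boundary.

**Example 3.4.** Let $\mathbf A$ be a constant symmetric tensor satisfying the strict Legendre–Hadamard condition. For smooth $f$ and $c_3>0$ consider
$$J(\Omega):=\min_{u\in H_0^1(\Omega,\mathbf R^k)}\int_\Omega\big(\tfrac12\mathbf A\partial u:\partial u-f\cdot u\big)\,dx+c_3|\Omega|.$$
At a stationary $C^{2,\alpha}$ domain we have $\frac12\mathbf A\partial u:\partial u=c_3$ on the boundary, so $\partial_\nu u$ does not vanish. The usual computation gives the Hessian
$$\int_\Omega\mathbf A\partial u':\partial u'\,dx+O\big(\|X\cdot\nu\|_{L^2(\partial\Omega)}^2\big),$$
where $u'$ solves the homogeneous system with boundary values $-(X\cdot\nu)\partial_\nu u$.

Suppose that the form $\int_\Omega\mathbf A\partial u':\partial u'$ satisfies Gårding's inequality on $H^1(\Omega,\mathbf R^k)$, as it does for the Laplacian and in linear elasticity. Then the trace theorem gives (3.1) with $s=1/2$, and $\partial\Omega$ is smooth. This recovers a result of the type proved in [14, 15], without a hodograph transformation.

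## 4 Sharpness of the threshold

This section provides stationary shapes that are not smooth.

**Theorem 4.1.**

(i) *Let $0<s<1$. Assume that $s<1/2$, or that $s=1/2$ and $d\ge3$, or that $d$ is sufficiently large depending on $s$. In the local setting there are a smooth $J$ and a stationary $\Omega$ satisfying (3.1), such that $h\in C^r$ for all $r<3-2s$ but $h\notin C^\infty(\mathsf B)$. For $s\ne1/2$ one even has $h\in C^{3-2s}$.*

(ii) *For all $d\ge2$ and $r<\infty$ there are a smooth $J$ and a stationary $\Omega$ such that the Hessian is coercive in $L^2$ and $h\in C^r\setminus C^\infty$.*

We need the following consequence of the commutator theorem of Coifman and Meyer. It is proved in the appendix.

**Lemma 4.2.** *Let $A$ be a Fourier multiplier on $\mathbf R^n$ with symbol in $S^0_{1,0}$, and let $1<p<\infty$. For small $Z\in C^1(\mathbf R^n,\mathbf R^n)$ vanishing outside $\mathsf B$, put $\phi:=\mathrm{Id}+Z$ and $A^\phi v:=(A(v\circ\phi^{-1}))\circ\phi$. Then $Z\mapsto A^\phi$ is $C^\infty$ with values in the bounded operators on $L^p$.*

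*Proof of Theorem 4.1.* (i) Put $\mu:=2-2s\in(0,2)$. Let $\Lambda$ be a Fourier multiplier whose symbol is smooth, even, positive, at least $|\xi|$, and equal to $|\xi|$ for $|\xi|\ge1$. Take $\chi\in C_c^\infty(\mathbf R^n)$ with $\chi\ge0$ and $\chi=1$ on $B_2$. Define
$$\omega:=\chi|y|^\mu,\qquad h:=\Lambda^{-1}\omega,\qquad\Omega:=\{x_d<h(y)\}.$$
Then $h\in B^{1+\mu}_{\infty,\infty}$, which gives the stated regularity. Both $h$ and $\nabla h$ decay rapidly. Since $\omega$ is not smooth at $0$, neither is $h$.

*The shape function.* Away from the origin, the Fourier transform of $|y|^\beta$ is
$$2^{n+\beta}\pi^{n/2}\,\frac{\Gamma((n+\beta)/2)}{\Gamma(-\beta/2)}\,|\xi|^{-n-\beta}.$$
Cutting off $|y|^\beta$ at infinity changes this only by a term that decreases rapidly as $|\xi|\to\infty$. Therefore $f:=\omega^2+c\,\Lambda^{-\mu}\omega$ is a Schwartz function for
$$c:=-2^\mu\,\frac{\Gamma(n/2+\mu)}{\Gamma((n+\mu)/2)}\cdot\frac{\Gamma(-\mu/2)}{\Gamma(-\mu)}.$$
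We have $c>0$ for $\mu>1$ and $c=0$ for $\mu=1$. In all cases $|c|=O(n^{\mu/2})$ as $n\to\infty$. On the set below the graph of a function $g$ we define $J$ by
$$j(g):=\int_{\mathbf R^n}\tfrac13(\Lambda g)^3+\tfrac c2(\Lambda^sg)^2-f\,\Lambda g\ dy.$$

*Smoothness.* The set $(\mathrm{Id}+X)(\Omega)$ lies below the graph of the function $g$ determined by
$$(\phi(y),g(\phi(y)))=(y,h(y))+X(y,h(y)).$$
The functions $g\circ\phi$ and $(\partial_ig)\circ\phi$ depend smoothly on $X$, with values in $L^2\cap L^3$. Each of $\Lambda g$ and $\Lambda^sg$ can be written as $A_0g+\sum_iA_i\partial_ig$ with multipliers $A_i$ of order zero. After the substitution $y\mapsto\phi(y)$, Lemma 4.2 shows that $J$ is smooth.

*Stationarity and Gårding's inequality.* We have $Dj(h)v=\int(\omega^2+c\Lambda^{-\mu}\omega-f)\Lambda v=0$. Since $X\mapsto g$ is differentiable into $L^\infty$ only, we check that this gives $DJ(\Omega)=0$ also in horizontal directions.

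For a smooth $Z$ with compact support in $\mathsf B$ and $\phi_t=\mathrm{Id}+tZ$, the perturbed graph function is $h+v_t$ with $v_t:=h\circ\phi_t^{-1}-h$. Let $p_0>\max\{1,n\}$ be irrelevant for the moment and note that $\Lambda h=\omega$ belongs to $B^{\mu+n/p}_{p,\infty}$ for $1<p<\infty$. As $Dj(h)=0$,
$$j(h+v_t)-j(h)=\int\omega(\Lambda v_t)^2+\tfrac13(\Lambda v_t)^3+\tfrac c2(\Lambda^sv_t)^2.$$
By interpolation between $L^p$ and $W^{1,p}$ estimates for $\nabla v_t$, we have $\|v_t\|_{W^{1,p}}\le C|t|^\gamma$ for every $\gamma<\min\{1,\mu+n/p\}$. For $p=2$ and $p=3$ we may take $\gamma>1/p$. The right side is therefore $o(t)$. Thus $DJ(\Omega)$ vanishes on all fields whose trace on the graph is a smooth compactly supported function of $y$, and by density on all of $C^1_{\mathsf D}$.

The Hessian in vertical directions is
$$D^2j(h)(v,v)=2\int\omega(\Lambda v)^2+c\,\|\Lambda^sv\|_{L^2}^2.$$
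If $s<1/2$, then $c>0$ and (3.1) follows. Otherwise we use the dual form of Herbst's inequality [13], valid for $0<\mu<n$:
$$\int|y|^\mu z^2\,dy\ge H_{n,\mu}\,\big\||D|^{-\mu/2}z\big\|_{L^2}^2,\qquad H_{n,\mu}:=2^\mu\,\frac{\Gamma((n+\mu)/4)^2}{\Gamma((n-\mu)/4)^2}.$$
The kernel of $\Lambda$ decays rapidly, so $\int_{|y|>2}|y|^\mu(\Lambda v)^2\le C\|v\|_{L^2}^2$ for $v$ supported in $\mathsf B$. Taking $z=\Lambda v$ we get
$$D^2j(h)(v,v)\ge(2H_{n,\mu}+c)\|\Lambda^sv\|_{L^2}^2-C\|v\|_{L^2}^2.$$
The constant $2H_{n,\mu}+c$ is positive if $\mu=1$ and $n\ge2$. It is also positive for large $n$, because $H_{n,\mu}$ grows like $n^\mu$.

(ii) Let $\beta>\max\{r,2\}$ be a non-integer. Take $h:=|y_1|^\beta$ and
$$j(g):=\tfrac12\int_{\mathsf B}y_1^2(\partial_1g)^2+\beta(\beta+1)g^2\ dy.$$
This is a boundary integral as in Example 1.2. The $C^2$ function $h$ solves its Euler–Lagrange equation, and $D^2j(h)(v,v)\ge\beta(\beta+1)\|v\|_{L^2}^2$. ∎

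## 5 Newton's method for smooth shape functions

This section applies Corollary 2.3 to Newton's method with the domain Hessian.

### 5.1 Setting and algorithm

Let $\Omega$ be a stationary domain with $C^\infty$ boundary $M$ and outer normal $\nu$. By Theorem 3.1, this smoothness is automatic if $\Omega$ is $C^{1,\alpha}$ and (3.1) holds with $s=1$ near each boundary point. We use the global setting with $\iota_*$ the inclusion. The boundary Hessian is the operator $P$ given by $\langle Pv,w\rangle:=D^2E(\iota_*)(v\nu,w\nu)$.

For $\varkappa\ge1$ define the set of directions
$$\mathcal N_\varkappa:=\{N\in C^{1,\alpha}(M,\mathbf R^d):\ \|N\|_{C^{1,\alpha}}\le\varkappa,\ N\cdot\nu\ge1/\varkappa\}.$$
Given $\iota_k$, choose any $N_k\in\mathcal N_\varkappa$, find $v_k\in C^{1,\alpha}(M)$ with
$$D^2E(\iota_k)(v_kN_k,wN_k)=-DE(\iota_k)(wN_k)\qquad\text{for all }w\in C^1(M),\tag{5.1}$$
and put $\iota_{k+1}:=\iota_k+v_kN_k$. This is Newton's equation for the domain Hessian at $F_{\iota_k}(\Omega)$, restricted to multiples of $N_k$.

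The exact normal of a $C^{1,\alpha}$ iterate is only $C^{0,\alpha}$, but the approximate normal functions of [24] are allowed. Let $\mathsf k\ge0$ be a $C^2$ kernel supported close to the diagonal, and fix $p_1,\dots,p_l\in M$ with $\sum_i\mathsf k(p_i,\cdot)>0$ on $M$. Let $\nu_k$ be the normal of $\iota_k(M)$. Then
$$N_k:=\sum_i\nu_k(\iota_k(p_i))\,\mathsf k(\iota_k(p_i),\iota_k(\cdot))$$
lies in a fixed set $\mathcal N_\varkappa$ as long as $\iota_k$ is close to $\iota_*$.

Let $\mathsf b\in C^\infty(\mathbf R^d)$ equal the signed distance to $M$ near $M$. We measure the error by $e(\iota):=\|\mathsf b\circ\iota\|_{C^{1,\alpha}}$.

### 5.2 Convergence

**Theorem 5.1.** *Let $J$ be smooth at the stationary $C^\infty$ domain $\Omega$, and let $P:H^1(M)\to H^{-1}(M)$ be an isomorphism. For all $\alpha\in(0,1)$ and $\varkappa\ge1$ there are $\delta_0,C>0$ with the following property. If $\|\iota_0-\iota_*\|_{C^{1,\alpha}}\le\delta_0$, then for every choice of $N_k\in\mathcal N_\varkappa$ the equations (5.1) are uniquely solvable, $e(\iota_k)\to0$, and*
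$$e(\iota_{k+1})\le C\,e(\iota_k)^2.$$
*The maps $\iota_k$ converge in $C^{1,\alpha}$ to a parametrisation $\iota_\infty$ of $\partial\Omega$. In Micheletti's metric, $d(F_{\iota_k},F_{\iota_\infty})\le Ce(\iota_k)$.*

*Proof.* All norms are those of $C^{1,\alpha}$. Let $\iota$ lie in a small fixed ball around $\iota_*$ and let $N\in\mathcal N_\varkappa$. The constants below do not depend on $\iota$ or $N$.

Put $\mathcal G(v):=DE(\iota+vN)(\,\cdot\,N)$. By Corollary 2.3 (i), $\mathcal G$ maps a fixed ball of $C^{1,\alpha}$ to $C^{-1,\alpha}$, with bounded second derivative.

By (1.2) and stationarity, $D^2E(\iota_*)$ vanishes when one argument is tangential. So for $\iota=\iota_*$ we have $D\mathcal G(0)v=a_NP(a_Nv)$ with $a_N:=N\cdot\nu$. By Lemma 2.4 this operator has a uniformly bounded inverse. By Corollary 2.3 (i), the same holds for $\iota$ near $\iota_*$.

Next consider $v\mapsto\mathsf b\circ(\iota+vN)$ on the Banach algebra $C^{1,\alpha}$. Near $v=0$ its derivative is close to multiplication by $a_N$. The contraction principle provides a zero $v^*$ with $\|v^*\|\le Ce(\iota)$. Then $\iota+v^*N$ is a diffeomorphism of $M$ onto itself, and $\mathcal G(v^*)=0$ by Lemma 1.5.

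The Newton step is $v=-D\mathcal G(0)^{-1}\mathcal G(0)$. Taylor's formula gives $\|v-v^*\|\le C\|v^*\|^2$. Consequently $\|v\|\le Ce(\iota)$ and
$$e(\iota+vN)=\|\mathsf b\circ(\iota+vN)-\mathsf b\circ(\iota+v^*N)\|\le C\|v-v^*\|\le Ce(\iota)^2.$$

We have $e(\iota_0)\le C\delta_0$. For small $\delta_0$, induction shows that $e(\iota_{k+1})\le e(\iota_k)/2$ and that the iterates stay in the fixed ball. They converge, with $\|\iota_k-\iota_\infty\|\le Ce(\iota_k)$ and $e(\iota_\infty)=0$. The last claim follows from the bound $d(\mathrm{Id},\mathrm{Id}+X)\le C\|X\|_{C^1}$ for small $X$; see [24, Lemma 1.4]. ∎

### Conclusion

For a shape function that is smooth on the metric group, a Gårding inequality in $H^s$, $0<s\le1$, forces stationary boundaries of class $C^r$, $r>3-2s$, to be smooth. Theorem 5.1 shows that approximating the normal field does not by itself destroy quadratic convergence.

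Three questions remain open. We have not decided whether $C^1$ regularity suffices for $s=1$, nor what the optimal threshold is for $1/2\le s<1$ in low dimensions. Finally, Theorem 5.1 does not address the discretisation of the function $v_k$.

## Appendix

*Proof of Lemma 2.4.* We show that $P$ is a pseudodifferential operator with symbol in $S^2_{1,0}$. Then $P+P'$, being invertible from $H^1$ to $H^{-1}$, is elliptic and has an inverse of order $-2$. The claim follows from the mapping properties on the spaces $B^\sigma_{\infty,\infty}$; see [4, 25].

By a partition of unity it suffices to treat forms $D^2E(\iota)(vZ_1,wZ_2)$, where $Z_1,Z_2$ are smooth and compactly supported in one chart inside $M_0$. The chart may be disconnected. Let $\mathcal B$ be the complex span of all forms
$$B(v,w)=D^{2+b}E(\iota)(vZ_1,wZ_2,V_1,\dots,V_b)$$
with such $Z_i$ and smooth $V_i$. These forms are bounded on $C^1\times C^1$. The space $\mathcal B$ is stable under multiplication of either argument by a smooth function. By (1.2) it is stable under every $\mathcal L_Y$, since $Y$ may be cut off away from the supports of the $Z_i$.

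Put $\widehat B(\xi,\eta):=B(e^{i\xi\cdot y},e^{-i(\xi+\eta)\cdot y})$, so that $|\widehat B|\le C(1+|\xi|)^2(1+|\eta|)$. We compute
$$\widehat{\mathcal L_{\partial_l}B}=-i\eta_l\widehat B,\qquad\widehat{\mathcal L_{y_k\partial_l}B}=(\xi_l\partial_{\xi_k}+\eta_l\partial_{\eta_k})\widehat B.$$
Multiplication of the arguments by $y_k$ produces $\partial_{\xi_k}\widehat B$ and $\partial_{\eta_k}\widehat B$. Hence $\{\widehat B:B\in\mathcal B\}$ is stable under $\eta_l$, $\partial_{\xi_k}$ and $\xi_l\partial_{\xi_k}$. It follows that
$$|\partial_\xi^\beta\widehat B(\xi,\eta)|\le C_{\beta,L}(1+|\xi|)^{2-|\beta|}(1+|\eta|)^{-L}\qquad\text{for all }\beta,L.$$
So $p(y,\xi):=(2\pi)^{-n}\int e^{iy\cdot\eta}\widehat B(\xi,\eta)\,d\eta$ belongs to $S^2_{1,0}$. Fourier inversion gives $B(v,w)=\int(p(y,D)v)\,w\,dy$. ∎

*Proof of Lemma 4.2.* We use the following theorem [7]; see also [6]. The $m$-fold commutator of a Fourier multiplier with symbol in $S^m_{1,0}$ with Lipschitz functions $a_1,\dots,a_m$ is bounded on $L^p$, $1<p<\infty$. Its norm is at most $C\prod\|\nabla a_i\|_\infty$, uniformly over bounded sets of symbols.

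Let $k_\epsilon$ be the convolution kernel of $A_\epsilon:=Ae^{\epsilon\Delta}$. It is a Schwartz function. Let $\mathcal A_\epsilon(Z)$ be the operator with kernel $k_\epsilon(\phi(y)-\phi(y'))$, so that $A_\epsilon^\phi v=\mathcal A_\epsilon(Z)(v\det\partial\phi)$. The map $\mathcal A_\epsilon$ is smooth, and $D^m\mathcal A_\epsilon(Z)(Z_1,\dots,Z_m)$ has the kernel
$$D^mk_\epsilon\big(\phi(y)-\phi(y')\big)\big(Z_1(y)-Z_1(y'),\dots,Z_m(y)-Z_m(y')\big).$$
After the change of variables $\phi$, this is a sum of $m$-fold commutators of $\partial^\beta A_\epsilon$, $|\beta|=m$, with components of the maps $Z_i\circ\phi^{-1}$. Hence $\|D^m\mathcal A_\epsilon(Z)\|\le C_m$ for $\|Z\|_{C^1}\le1/2$ and $0<\epsilon\le1$.

As $\epsilon\to0$, the operators $A_\epsilon^\phi$ converge strongly to $A^\phi$. Take limits of all $D^m\mathcal A_\epsilon$ in the weak operator topology along an ultrafilter. The inequalities
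$$\|D^m\mathcal A_\epsilon(Z+Z')-D^m\mathcal A_\epsilon(Z)-D^{m+1}\mathcal A_\epsilon(Z)Z'\|\le C_{m+2}\|Z'\|_{C^1}^2$$
pass to the limit. They show that the limit of $\mathcal A_\epsilon$ is $C^\infty$ in operator norm, and so is $Z\mapsto A^\phi$. ∎

## References

[1] S. Angenent, Nonlinear analytic semiflows, *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990).

[2] B. Barrios, A. Figalli, E. Valdinoci, Bootstrap regularity for integro-differential operators and its application to nonlocal minimal surfaces, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 13 (2014).

[3] B. Barrios, X. Ros-Oton, M. Weidner, Higher regularity in nonlocal free boundary problems, preprint, 2025.

[4] R. Beals, Characterization of pseudodifferential operators and applications, *Duke Math. J.* 44 (1977).

[5] M. Bruveris, Regularity of maps between Sobolev spaces, arXiv:1602.06558.

[6] M. Christ, J.-L. Journé, Polynomial growth estimates for multilinear singular integral operators, *Acta Math.* 159 (1987).

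[7] R. Coifman, Y. Meyer, Commutateurs d'intégrales singulières et opérateurs multilinéaires, *Ann. Inst. Fourier* 28 (1978), no. 3, 177–202.

[8] M. Dambrine, J. Lamboley, Stability in shape optimization with second variation, *J. Differential Equations* 267 (2019).

[9] D. De Silva, O. Savin, $C^\infty$ regularity of certain thin free boundaries, *Indiana Univ. Math. J.* 64 (2015).

[10] M. C. Delfour, J.-P. Zolésio, *Shapes and Geometries*, 2nd ed., SIAM, 2011.

[11] D. G. Ebin, J. Marsden, Groups of diffeomorphisms and the motion of an incompressible fluid, *Ann. of Math.* 92 (1970).

[12] A. Henrot, M. Pierre, *Shape Variation and Optimization*, EMS, 2018.

[13] I. W. Herbst, Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$, *Comm. Math. Phys.* 53 (1977).

[14] D. Kinderlehrer, L. Nirenberg, Regularity in free boundary problems, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 4 (1977).

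[15] D. Kinderlehrer, L. Nirenberg, J. Spruck, Regularity in elliptic free boundary problems I, *J. Analyse Math.* 34 (1978).

[16] H. Koch, G. Leoni, M. Morini, On optimal regularity of free boundary problems and a conjecture of De Giorgi, *Comm. Pure Appl. Math.* 58 (2005).

[17] J. J. Kohn, L. Nirenberg, Non-coercive boundary value problems, *Comm. Pure Appl. Math.* 18 (1965).

[18] P. D. Lax, Symmetrizable linear transformations, *Comm. Pure Appl. Math.* 7 (1954).

[19] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, 1975.

[20] A. Novruzi, M. Pierre, Structure of shape derivatives, *J. Evol. Equ.* 2 (2002).

[21] A. Paganini, K. Sturm, Weakly-normal basis vector fields in RKHS with an application to shape Newton methods, arXiv:1705.08463.

[22] R. Prunier, Fuglede-type arguments for isoperimetric problems and applications to stability among convex shapes, arXiv:2304.12157.

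[23] V. H. Schulz, A Riemannian view on shape optimization, *Found. Comput. Math.* 14 (2014).

[24] K. Sturm, Convergence of Newton's method in shape optimisation via approximate normal functions, arXiv:1608.02699.

[25] M. E. Taylor, *Partial Differential Equations III*, 2nd ed., Springer, 2011.

[26] H. Triebel, *Theory of Function Spaces II*, Birkhäuser, 1992.

[27] C.-J. Xu, Hypoellipticity of nonlinear second order partial differential equations, *J. Partial Differential Equations* 1 (1988).
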